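# Exact Optimality Is Undecidable for Infinite-Horizon Persistent Monitoring of Mobile Targets in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the long-run average uncertainty achieved by a single agent that monitors periodically moving, separated targets on a line. We first show that such problems can reproduce a penalized average-cost problem for any rational switched affine system in triangular form. We then apply this result to fourteen targets with rational piecewise linear motions that are slower than any fixed positive speed. No algorithm decides whether a given periodic control is optimal, and none decides whether an optimal periodic control exists. When one exists, its period admits no computable bound. These statements concern exact optimality. We additionally construct critically loaded two-target instances, with real data and zero initial uncertainty, on which periodic controls lose a factor arbitrarily close to two.

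## I. Introduction

Persistent monitoring asks mobile agents to return indefinitely to targets whose state becomes uncertain while unobserved. In a widely used model, uncertainty accumulates at a constant rate and is removed at a rate that depends on the distance to the agent [2], [3], [4]. Hall, Andersson and Cassandras [1] extended this model to mobile targets on a line. For separated targets that are no faster than the agents, they proved that every finite-horizon problem has an optimal control with an explicitly bounded number of parameters. They optimized these parameters locally, observed that target motion makes global optimization much harder, and proposed periodic patterns as a route to the infinite horizon.

In this paper we ask whether that route can lead to a global optimum. We keep the model and the assumptions of [1], and take the favorable case of one agent and targets that move periodically and arbitrarily slowly. Is there an optimal periodic control? How long must its period be? Can a candidate, such as the output of a gradient method, be certified as optimal?

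The restriction to periodic trajectories is common [5], and in related models it is well justified. Periodic schedules approach the optimal cost in linear sensor scheduling [6] and in multi-robot latency minimization [7]. For single-robot latency minimization and for periodic maintenance on graphs, an optimal periodic schedule exists, although it may be exponentially long [8], [9]. Problems of this kind can be PSPACE-hard [9], [10], but the instances treated there are decidable. For fluid polling systems, whose dynamics are close to ours, attainment of the optimum by a periodic orbit was left open in [11].

Undecidability is known in control for systems with much richer dynamics, such as matrix products [12] and constrained random walks and queueing policies [13]. We borrow two devices from that tradition: the numerical encoding of Post's correspondence problem [14], as used by Paterson [15], and Kari's use of multiplications to exclude periodic orbits [16]. The difficulty here is that nothing in the model enforces a transition rule. The uncertainties do not interact, and the agent may follow any path of speed at most one. Every rule has to emerge from optimality.

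Our main contribution is to prove that, for one agent and fourteen targets with rational data, none of the three questions above can be answered by an algorithm (Thm 2). To our knowledge, this is the first undecidability result for this model. It rests on a general realization theorem (Thm 1). We also show that the approximation property of [6], [7] fails here. For two targets with suitably chosen real growth rates and zero initial uncertainty, every periodic control costs nearly twice the optimum or more (Thm 3).

Sec. II states the problem. Sec. III constructs the targets and proves the realization theorem. Sec. IV derives undecidability, Sec. V treats the loss of periodic controls, and Sec. VI discusses limitations and open questions.

## II. Problem Formulation

We use the model of [1] with one agent. Its position obeys $\dot s=u$, where $u$ is measurable, $|u|\le1$, and $s(0)$ is given. Target $i\in\{1,\dots,M\}$ has position $\vartheta_i(t)$. With $x_+=\max\{x,0\}$ and sensing range $r>0$, the monitoring function is
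$$p_i(t)=\chi\big((\vartheta_i(t)-s(t))/r\big),\qquad \chi(x)=(1-|x|)_+ .$$
The uncertainty $R_i$ starts at zero and changes at rate $A_i-B_ip_i$, where $0<A_i<B_i$, except that it is never reduced below zero. We call $\rho_i=A_i/B_i$ the *load* and put $w_i=R_i/B_i$. Then $w_i(t)=\max_{0\le t'\le t}\int_{t'}^t(\rho_i-p_i)$, and in particular
$$w_i(t)\ \ge\ w_i(t')+\int_{t'}^t(\rho_i-p_i)\qquad(t'\le t).\tag{1}$$
The objective is to minimize
$$J(u)=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i=1}^M R_i(t)\,dt ,$$
and $J^*$ denotes the infimum. Throughout, $v\in(0,1/100]$ is an arbitrary fixed rational number.

**Assumption 1.** (i) The target speeds are at most $v$. (ii) There is $\Delta^{\min}>0$ such that distinct targets are always at least $2r+\Delta^{\min}$ apart. (iii) The target motions have a common period.

Parts (i) and (ii) imply the assumptions of [1]. A control is *periodic* with period $P$ if $P$ is a multiple of the targets' period and $s(t+P)=s(t)$ for all large $t$. An instance is *rational* if $r,s(0),A_i,B_i$ and the period are rational, and each $\vartheta_i$ is piecewise linear with finitely many rational breakpoints per period.

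## III. Realization of Discrete-Time Problems

To prove Thm 1, we first realize a problem about sequences of real numbers. Two heavily weighted *end targets* force the agent to shuttle between them on a nearly fixed timetable. The small timing offsets of the rightward trips carry the numbers. Between the ends lie pairs of lightly weighted *inner targets*, which are served in passing. Whatever service one member of a pair gains, the other loses, so both can be emptied only if the offsets satisfy a prescribed equation.

**Chain programs.** Fix an integer $L\ge2$. A *chain program* assigns to each $\nu\in\mathbb Z$ a finite nonempty set of rational *centers*, at mutual distance at least $3$, and a *residual*
$$E_\nu=\sum_{l=0}^{L-1}f_{\nu,l}(y_{\nu-l}).$$
The *window* of a center $c$ is $[c-\frac1{10},c+\frac1{10}]$. On each window of index $\nu-l$, the function $f_{\nu,l}$ is a rational polynomial of degree at most two. All data have period $L-1$ in $\nu$. A sequence $(y_\nu)$ is *admissible* if each $y_\nu$ lies in one of its windows. It is *exact* if each $y_\nu$ is within $1/20$ of a center and all residuals vanish.

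Our first lemma supplies the motions of the inner targets. For continuous, piecewise smooth $F$, let
$$\mathcal KF(z)=\int\chi(\zeta-z)F'(\zeta)\,d\zeta=\int_z^{z+1}F-\int_{z-1}^zF .$$

**Lemma 1.** *Let $f$ be a rational polynomial of degree at most two on each window of a set of centers. One can compute a compactly supported, rational, piecewise linear function $\Phi[f]$, depending linearly on $f$, such that*
$$\mathcal K\Phi[f]=f,\qquad \mathcal K(\Phi[f]^2)=0$$
*on every window. If $f$ is affine on the window of $c$, then $\Phi[f]$ is constant on $[c+\frac78,c+\frac98]$.*

*Proof.* We treat the center $0$ using a function supported in $[-\frac54,\frac54]$. Since centers are at least $3$ apart, the translated functions for different centers can then be added.

Let $g=f'/4$ on $[-\frac18,\frac18]$, extended linearly to zero at $\pm\frac14$ and by zero beyond. Put $\varphi(\zeta)=g(\zeta-1)-g(\zeta)+g(\zeta+1)$. On the window,
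$$(\mathcal K\varphi)'(z)=\varphi(z+1)-2\varphi(z)+\varphi(z-1)=f'(z).$$
Also $\mathcal K(\varphi^2)=0$ there, since $\varphi^2(\zeta)=\varphi^2(\zeta+1)$ for $\zeta\in[-\frac54,\frac14]$.

Let $\psi$ be the odd function that on $[0,\infty)$ is the tent of height $2$ over $[\frac14,\frac34]$. Then $\varphi\psi=0$, and on the window $\mathcal K\psi=1$ and $\mathcal K(\psi^2)=0$. Take $\Phi[f]=\varphi+(f(0)-\mathcal K\varphi(0))\psi$. ∎

**Constants and coordinates.** Fix a chain program. Set
$$\delta=\frac v{1000},\qquad \rho=\frac{\delta^2}{100},\qquad \ell=1-\delta+\frac{(3-\rho)r}2 .$$
Three positive rationals $\varepsilon$, $b$ and $r$ will be chosen sufficiently small, in this order. Constants implied by $O(\cdot)$ depend only on the program, $v$ and $\varepsilon$. They come from explicit bounds on finitely many piecewise polynomials, so they and the required thresholds are computable.

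*Crossing* $k\in\mathbb Z$ is a trip scheduled to start near time $k$, rightward for even $k$ and leftward for odd $k$. Put $X_k(x)=x$ for even $k$ and $X_k(x)=\ell-x$ for odd $k$, and define the *delay*
$$\eta_k(t,x)=t-k-X_k(x).$$
The delay is nondecreasing along every agent trajectory. The *ray* with *offset* $z_k$ is the full-speed path $\eta_k=rz_k$.

Let $\beta=(L+1)b/2$. The centers of crossing $2\nu$ are those of index $\nu$ shifted by $-\beta$, and we identify $y_\nu=z_{2\nu}+\beta$. Odd crossings have the single center $0$. A sequence $z=(z_k)$ is admissible if each offset lies in a window. It is exact if $y$ is exact and all odd offsets vanish.

**End targets.** These have load $\rho$ and $B_i=2(1-\rho)/\rho$. Their positions are $-h_0(t)$ and $\ell+h_1(t)$, where $h_\iota(t)=v\operatorname{dist}(t,\mathcal F_\iota)$. The set $\mathcal F_\iota$ is the union, over crossings $k$ and their centers $c$, of

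- the *departure intervals* $k+r[c+\frac{14}{15},c+\frac{16}{15}]$ with $k\equiv\iota\pmod 2$;
- the *arrival intervals* $k+\ell+r[c-2,c+1]$ with $k\not\equiv\iota\pmod 2$.

**Inner targets.** There are $L+1$ pairs. Each pair partitions the crossings into *blocks* $I$ of a fixed even length $N$, each ending with an odd crossing. A block has a residual $E_I=\sum_{k\in I}f_k(z_k)$.

- One pair is assigned to each residue class of $\nu$ modulo $L$. It has $N=2L$, its blocks end at the crossings $2\nu+1$, and $E_I=E_\nu$. Here $f_k=0$ for odd $k$.
- The remaining pair has blocks $\{2\nu,2\nu+1\}$, with $f_{2\nu}=0$ and $f_{2\nu+1}(z)=z$.

Let $K$ be an integer with $|f_k|\le K-1$ on all windows. All inner targets have $B_i=b$ and load $\mu=r(1+\varepsilon K)$. Their rest points are equally spaced in $[0.6,0.7]$. The two members of a pair, marked $\pm$, use the profiles
$$\varphi_k^\pm=\varepsilon\,\Phi\big[\pm f_k+NK\,\mathbf 1_{\{k\text{ ends a block}\}}\big].$$
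A target with rest point $\bar x$ stays there, except that near each time $t_k=k+X_k(\bar x)$ it follows the curve
$$t=t_k+r(\zeta+\varphi_k(\zeta)),\qquad X_k(\vartheta)=X_k(\bar x)+r\varphi_k(\zeta).\tag{2}$$
Choose $\varepsilon$ so that $|\varphi_k'|\le v/2$. The speed $|\varphi_k'/(1+\varphi_k')|$ is then at most $v$.

The mission begins at time $-\delta/2$ with the agent on the left end target; a time shift restores the convention of Sec. II. For small $r$ we obtain a rational instance that satisfies Assumption 1, with $2L+4$ targets and period $2L(L-1)$.

We first analyze the inner targets when the agent follows the rays of an admissible $z$. Such a target then has the monitoring function
$$p^z(t)=\sum_k\chi\big(\eta_k(t,\vartheta(t))/r-z_k\big).$$
The point (2) has delay $r\zeta$. By Lemma 1, the integral of $p^z$ over crossing $k$ is therefore
$$S_k=r\!\int\!\chi(\zeta-z_k)(1+\varphi_k')\,d\zeta=r\big(1\pm\varepsilon f_k(z_k)+\varepsilon NK\,\mathbf 1_{\{k\text{ ends a block}\}}\big).\tag{3}$$
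For a block $I=\{k_0+1,\dots,k_1\}$ and $\iota=0,1$, let
$$\tau_\iota=t_{k_\iota}+r\big(z_{k_\iota}+1-\mu+\varphi_{k_\iota}(1)\big).$$
The profiles $\varphi_{k_0}$ and $\varphi_{k_1}$ coincide and are constant on $[\frac78,\frac98]$. Hence $\tau_1-\tau_0=N+r(z_{k_1}-z_{k_0})$, and after each $\tau_\iota$ the function $p^z$ falls from $\mu$ to $0$ with slope $-1/r$. Define
$$W(t)=\int_{\tau_0}^t(\mu-p^z),\qquad G_I=\int_{\tau_0}^{\tau_1}W\,dt+W(\tau_1)_+ ,\tag{4}$$
and let $Z_I$ be the sum of $|z_k|$ over odd $k\in[k_0,k_1]$.

**Lemma 2.** *Each pair has a computable rational constant $G_0$ such that, for every admissible $z$ and every block $I$,*
$$G_I^++G_I^-\ \ge\ G_0+2r^2\sum_{k\in I\text{ even}}z_k+\frac{\varepsilon r}2|E_I|-O(r^2)Z_I .\tag{5}$$
*If $z$ is exact, then equality holds, and each $W^\pm$ is nonnegative on its interval $[\tau_0,\tau_1]$ and vanishes at both ends.*

*Proof.* The tails of $p^z$ after $\tau_0$ and $\tau_1$ have equal mass, so (3) gives
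$$W^\pm(\tau_1)=\mp\varepsilon rE_I+\mu r(z_{k_1}-z_{k_0}).$$
The two terms $W^\pm(\tau_1)_+$ thus sum to $\varepsilon r|E_I|+O(r^2)Z_I$. Next,
$$\int_{\tau_0}^{\tau_1}W\,dt=\frac\mu2(\tau_1-\tau_0)^2-\int_{\tau_0}^{\tau_1}(\tau_1-t)\,p^z\,dt .\tag{6}$$
A crossing $k$ with $k_0<k<k_1$ contributes to the last integral the amount
$$(\tau_1-t_k)S_k-r^2\!\int\!\chi(\zeta-z_k)(\zeta+\varphi_k)(1+\varphi_k')\,d\zeta .\tag{7}$$

Setting the odd offsets to zero changes (6) by $O(r^2)Z_I$. Indeed, $\tau_0$ and $\tau_1$ move by at most $rZ_I$. The load $\mu$, the tail mass and the $S_k$ in (7) are $O(r)$ and do not change. The second term of (7), and the whole contribution of crossing $k_1$, are $r^2$ times Lipschitz functions of the respective offset.

With the odd offsets at zero, only the even crossings depend on $z$ or on $I$. For these, $\varphi_k^-=-\varphi_k^+$. The integrals in (7), summed over the pair, equal $2z_k+\mathcal K(\varphi_k^2)(z_k)=2z_k$. Moreover $\tau_1^\pm-t_k^\pm=k_1-k+d^\pm$, where $d^\pm=\ell-2\bar x^\pm+O(r)$ is independent of $k$ and $I$. The sum of (6) over the pair is therefore
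$$G_0+2r^2\sum_{k\text{ even}}z_k-(d^+-d^-)\,\varepsilon r\sum_{k\text{ even}}f_k(z_k).$$
The last sum is $E_I$ or $0$, and $|d^+-d^-|\le1/2$. This proves (5), with equality for exact $z$.

For exact $z$ we have $W(\tau_1)=0$. Since $\bar x>\ell/2$, we have $t_{k_0+l}-t_{k_0}\ge l$. During crossing $k_0+l$, with $1\le l<N$, it follows that
$$W\ge\mu l-rl(1+\varepsilon(K-1))-O(r^2)=\varepsilon rl-O(r^2)>0 .$$
During the initial tail and between crossings, $W$ increases. During crossing $k_1$ it first increases and then decreases to $W(\tau_1)=0$. Hence $W\ge0$. ∎

We now turn to arbitrary trajectories. A *passage* is a minimal time interval $[e,a]$ during which the agent goes from one of the zones $\{s\le-h_0+r\}$ and $\{s\ge\ell+h_1-r\}$ to the other. Successive passages alternate in direction. Write $h$ and $\tilde h$ for the displacement functions of the end target being left and the one being approached. Put
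$$\bar e=e+\min\{h(e),v\rho r\},\qquad \bar a=a-\min\{\tilde h(a),vr\},$$
$$m=\tfrac12(\bar e+\bar a),\qquad \pi=\bar a-\bar e-(\ell-2r).$$
For any crossing $k$ with the direction of the passage, let $\eta(t)=\eta_k(t,s(t))$. Then $\eta(e)=e+h(e)-k-r$ and $\eta(a)=a-\tilde h(a)-k-\ell+r$, so
$$\pi=\big(\eta(a)-\eta(e)\big)+(h(e)-v\rho r)_++(\tilde h(a)-vr)_+ .\tag{8}$$
All three terms are nonnegative. We call the passage *punctual* if $\pi\le10\delta^2=v\delta/100$.

**Lemma 3.** *A punctual passage has a crossing $k$ of the same direction and an offset $z_k$ in one of its windows such that*
$$|\eta(t)-rz_k|\le3\pi/v\ \text{ on }[e,a],\qquad|\xi-rz_k|\le3\pi/v,$$
*where $\xi=m-k-\ell/2$. In particular, $|\xi|\le\delta/10$.*

*Proof.* Let $\mathcal F$ and $\tilde{\mathcal F}$ be the zero sets of $h$ and $\tilde h$. By (8), $\operatorname{dist}(e,\mathcal F)\le\pi/v+\rho r$ and $\operatorname{dist}(a,\tilde{\mathcal F})\le\pi/v+r$. Also $a-e=1-\delta+\pi+O(r)$.

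Let $k$ range over the crossings of the given direction. Up to $O(r)$, the set $\mathcal F$ consists of the departure times $k$ and the arrival times $k-\delta$, while $\tilde{\mathcal F}$ consists of the times $k+1$ and $k+1-\delta$. If the point of $\mathcal F$ nearest to $e$ were in an arrival interval, then $a$ would be within $\delta/10$ of some $k+1-2\delta$. This is too far from $\tilde{\mathcal F}$.

That point therefore lies in the departure interval of some crossing $k$ and center $c$, and $e+h(e)$ is within $2\pi/v+2\rho r$ of this interval. Since $\frac1{15}+2\rho\le\frac1{10}$, the window point $z_k$ nearest to $\eta(e)/r$ (the smaller one in a tie) satisfies $|\eta(e)-rz_k|\le2\pi/v$. Finally, (8) gives $0\le\eta(t)-\eta(e)\le\pi$ on $[e,a]$, and
$$|\xi-\eta(e)|=\big|\pi/2-(h(e)-v\rho r)_+\big|\le\pi/2 .\qquad∎$$

Number the passages by $j$, and set $\xi_j=0$ for those that are not punctual. *Leg* $j$ is the interval $[m_j,m_{j+1}]$. Its length satisfies $\Delta_j\ge\ell-2r\ge0.9$, so distinct punctual passages have distinct crossings. A leg is *regular, with index $k$,* if both of its passages are punctual and their crossings are $k$ and $k+1$. Otherwise it is *irregular*. Let $\kappa=(1-\rho)(1-\rho^3)r^2/(12\rho)$.

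**Lemma 4.** *Disjoint parts of the accumulated uncertainty of the end targets can be assigned to the legs $j\ge2$. The part $H_j$ is accrued before time $m_{j+1}+\pi_{j+1}/2+1$, is at least $\pi_{j+1}^2/8$, and satisfies*
$$H_j\ge(2-\delta)^2\Delta_j+\delta(2-\delta)(\xi_{j+1}-\xi_j)+
\begin{cases}r^2(z_{k+1}-z_k)^2-\kappa+\pi_j+\pi_{j+1},&\text{regular with index }k,\\ 10\delta^2\Delta_j,&\text{irregular.}\end{cases}\tag{9}$$

*Proof.* We charge the end target that is left in passage $j$. It is not sensed on $[e_j,a_{j+1}]$. Put
$$D=\Big(\bar a_{j+1}+\frac r2\Big)-\Big(\bar e_j-\frac{\rho r}2\Big)=\Delta_j+1-\delta+\frac{\pi_j+\pi_{j+1}}2\ \ge1.8 .$$

*Regular legs.* For $t\in[\bar e_j-\rho r,e_j]$, the distance to the target is at least
$$r-(e_j-t)-(h(e_j)-h(t))\ \ge\ r-(\bar e_j-t).$$
The same argument applies at the return. From time $\bar e_j-\rho r$ onward, the monitoring function is thus at most
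$$\bar p(t)=(\bar e_j-t)_+/r+\min\{1,(t-\bar a_{j+1})_+/r\}.$$
Let $Y_1$ and $Y_2$ be uniformly distributed on $[\bar e_j-\rho r,\bar e_j]$ and $[\bar a_{j+1},\bar a_{j+1}+r]$. By (1),
$$w(t)\ge\int_{\bar e_j-\rho r}^t(\rho-\bar p)=\rho\,\mathbb E(t-Y_1)_+-\mathbb E(t-Y_2)_+ .$$
The right side returns to zero at time $\mathbb EY_2+\rho D/(1-\rho)$, which lies in $[\bar a_{j+1}+r,\bar a_{j+1}+3\rho]$. Its integral up to that time is
$$\frac{\rho D^2}{2(1-\rho)}+\frac{\rho\operatorname{Var}Y_1-\operatorname{Var}Y_2}2 .$$
Assigning this time interval to the leg gives $H_j\ge D^2-\kappa$.

Here $\Delta_j-1=\xi_{j+1}-\xi_j$, and expanding the square gives
$$D^2\ge(2-\delta)^2\Delta_j+\delta(2-\delta)(\Delta_j-1)+(\Delta_j-1)^2+1.8(\pi_j+\pi_{j+1}),$$
with equality if $\pi_j=\pi_{j+1}=0$. By Lemma 3, $(\Delta_j-1)^2\ge r^2(z_{k+1}-z_k)^2-O(r)(\pi_j+\pi_{j+1})$. This yields (9).

*Irregular legs.* Assign the interval $[\bar e_j+3\rho,\bar a_{j+1}-3\rho]$. On it the uncertainty grows at rate $2(1-\rho)$, so
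$$H_j\ge(1-\rho)(D-7\rho)^2\ge(1-9\rho)D^2 .$$
If one of the two passages is not punctual, then
$$D^2\ge4\Delta_j(1-\delta+5\delta^2)=\big((2-\delta)^2+19\delta^2\big)\Delta_j .$$
If both are punctual, their crossings differ by at least $3$. Then $\Delta_j\ge2.9$ and $D^2\ge(\Delta_j+0.9)^2\ge4.9\Delta_j$. In both cases $H_j\ge((2-\delta)^2+18\delta^2)\Delta_j$. Since $\delta(2-\delta)|\xi_{j+1}-\xi_j|\le\delta^2\Delta_j$, we obtain (9).

For either type of leg, $H_j\ge D^2/2\ge\pi_{j+1}^2/8$. It remains to check disjointness. Legs $j$ and $j+2$ charge the same target, and $\bar a_{j+1}\le\bar e_{j+2}$. A regular leg extends its interval $[\bar e_j,\bar a_{j+1}]$ by at most $3\rho$ on each side, and an irregular leg trims it by $3\rho$. If both legs are regular, Lemma 3 gives $\bar e_{j+2}-\bar a_{j+1}\ge\delta-\delta/5-10\delta^2>6\rho$. The assigned intervals therefore do not overlap. ∎

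The end targets thus charge for every deviation from the rays. For small $b$, this charge exceeds anything that the deviation can save at the inner targets.

**Lemma 5.** *Given a chain program and a rational $\Lambda'>0$, one can compute $\varepsilon,b,r$ and a rational $J_1$ with the following properties.*

*(a) Every control $u$ has an admissible sequence $y$ such that*
$$J(u)\ge J_1+r^2\liminf_{Q\to\infty}\frac1Q\sum_{\nu=1}^{Q}\big(y_\nu^2+\Lambda'|E_\nu|\big).$$
*If $u$ has period $P$, then $y$ eventually has period $P/2$.*

*(b) Let $z$ be exact, and suppose that $y_\nu^2$ has a limiting mean. The control that follows the rays of $z$, and tracks the end targets in between, has cost $J_1$ plus $r^2$ times this mean.*

*Proof.* (a) We may assume $J(u)<\infty$, so there are infinitely many passages. Take $z_k$ from Lemma 3 if $k$ is the crossing of a punctual passage, and let it be the smallest center otherwise. This rule preserves periodicity.

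Fix an inner target, and let $\hat G_I$ be (4) with the same $\tau_0,\tau_1$ and the actual monitoring function $p$ in place of $p^z$. Write $\hat W$ for the corresponding integral. By (1) and $\tau_1-\tau_0\ge1$,
$$\int_{\tau_0}^{\tau_1}w\ \ge\ w(\tau_0)+\int_{\tau_0}^{\tau_1}\hat W,\qquad w(\tau_1)\ge\hat W(\tau_1)_+ .$$
Summing over consecutive blocks gives $\int w\ge\sum_I\hat G_I-O(1)$. Furthermore, $|\hat G_I-G_I|\le(N+2)\int_{\tau_0}^{\tau_1}|p-p^z|$.

On an irregular leg, $\int|p-p^z|\le\Delta_j$. On a regular leg, the two passages are at most $2\delta$ apart, and $p=p^z=0$ between them. During a punctual passage, put $d=3\pi/v$. By Lemma 3, $|p-p^z|\le\min\{1,d/r\}$, and the difference vanishes unless the target's delay is within $r+d$ of $rz_k$. That delay increases at rate at least $1/2$, so the passage contributes at most
$$4(r+d)\min\{1,d/r\}\le8d .$$
Replacing all $\hat G_I$ by $G_I$ therefore changes the cost bound by $O(b)(\pi_j+\pi_{j+1})$ per regular leg and by $O(b)\Delta_j$ per irregular leg.

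If $k$ is not the index of a regular leg, then time $k+1$ lies in an irregular leg, and such a leg contains at most $3\Delta_j$ integers. Inserting the terms $r^2(z_{k+1}-z_k)^2-\kappa$ for these $k$ thus costs $O(r^2)\Delta_j$ per irregular leg. For small $b$ and $r$, all these errors are absorbed by the terms $\pi_j+\pi_{j+1}$ and $10\delta^2\Delta_j$ in (9).

Now sum up to $T=m_{j+1}$. The $\xi$ terms telescope. Finite cost and $H_j\ge\pi_{j+1}^2/8$ imply $\pi_{j+1}=o(T)$. The uncertainty accumulated by time $T+o(T)$ is therefore at least
$$\big((2-\delta)^2-\kappa\big)T+r^2\sum_{0\le k<T}(z_{k+1}-z_k)^2+b\sum_{\text{pairs}}\ \sum_{I\subset[0,T]}(G_I^++G_I^-)-o(T).\tag{10}$$
Apply (5), together with
$$(z_{2\nu}-z_{2\nu-1})^2+(z_{2\nu+1}-z_{2\nu})^2\ge2z_{2\nu}^2-O(|z_{2\nu-1}|+|z_{2\nu+1}|).$$
Apart from constants, each $\nu$ then contributes at least
$$2r^2\big(z_{2\nu}^2+(L+1)bz_{2\nu}\big)+\frac{b\varepsilon r}2|E_\nu|+\Big(\frac{b\varepsilon r}2-O(r^2)\Big)|z_{2\nu+1}| .$$
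The first term equals $2r^2(y_\nu^2-\beta^2)$. For small $r$, the last term is nonnegative and $b\varepsilon r/2\ge2r^2\Lambda'$. Each $\nu$ takes two time units, so (a) holds with
$$J_1=(2-\delta)^2-\kappa-r^2\beta^2+b\sum_{\text{pairs}}G_0/N .$$

(b) The delay of an end target is strictly increasing, so ray $k$ meets each end target once. The meeting times are $k+O(r)$ and $k+1-\delta+O(r)$, and the control is well defined. Its passages have $e=k+r(z_k+1)$ and $a=k+\ell+r(z_k-1)$.

Since $z_k$ is within $1/20$ of a center, $h$ vanishes on $[e-\rho r,e]$ and $\tilde h$ vanishes on $[a,a+r]$. Thus $\pi=0$, $\xi=rz_k$, and the bound $\bar p$ in Lemma 4 is attained on the assigned intervals. Between them the monitoring function is at least $\rho$, so the uncertainty stays at zero. Hence (9) holds with equality and accounts for the entire cost of the end targets.

For the inner targets, $p=p^z$. By Lemma 2, the functions $W$ join into a solution of the uncertainty dynamics that vanishes at the end of every block. The solution started from zero lies below it, and so coincides with it after the first such time. Thus (10) and the subsequent estimates hold with equality. ∎

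The monitoring cost has supplied the fixed objective $\sum y_\nu^2$. Since residuals may be quadratic, one extra variable per step can convert it into a different objective.

A *triangular system* of dimension $n$ has finitely many modes $\sigma\in\{0,1,\dots\}$, with maps and stage costs
$$F_\sigma(x)_l=\sum_{l'\ge l}F_{\sigma,l,l'}(x_{l'}),\qquad c_\sigma(x)=\sum_lc_{\sigma,l}(x_l).$$
Here the $F_{\sigma,l,l'}$ are rational affine functions, and the $c_{\sigma,l}$ are rational polynomials of degree at most two. A *run* is any sequence $(\sigma_q,x_q)_{q\in\mathbb Z}$ with $x_q\in[-2,2]^n$. Its penalized cost is
$$V_\Lambda=\liminf_{Q\to\infty}\frac1Q\sum_{q=1}^Q\Big(c_{\sigma_q}(x_q)+\Lambda\|x_{q+1}-F_{\sigma_q}(x_q)\|_\infty\Big).$$
The run is *exact* if $x_{q+1}=F_{\sigma_q}(x_q)\in[-1,1]^n$ for all $q$ and the limit exists.

**Theorem 1.** *From a triangular system and a rational $\Lambda>0$, one can compute rationals $J_0$ and $\theta>0$ and a rational instance satisfying Assumption 1, with $2n+8$ targets and period $2(n+1)(n+2)$, such that the following hold.*

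*(a) Every control $u$ has a run with $J(u)\ge J_0+\theta V_\Lambda$. If $u$ has period $P$, the run eventually has period $P/(2n+2)$.*

*(b) Every exact run has a control with $J(u)=J_0+\theta V_\Lambda$. This control is periodic if the run is.*

*Proof.* We build a chain program with $L=n+2$, whose variables come in consecutive groups $y_{q,1},\dots,y_{q,n+1}$. For $l\le n$ the centers are the numbers $3\sigma$. An admissible value can then be written uniquely as
$$y_{q,l}=3\sigma_{q,l}+x_{q,l}/20,\qquad|x_{q,l}|\le2 .$$
The variable $y_{q,n+1}$ has a single integer center $Y$. The residuals are
$$E_{q,l}=x_{q,l}-\sum_{l'\ge l}F_{\sigma_{q-1,l'},l,l'}(x_{q-1,l'})+\Omega(\sigma_{q,l}-\sigma_{q,1})\qquad(l\le n),$$
$$E_{q,n+1}=\sum_{l\le n+1}y_{q,l}^2-Y^2-\sum_{l\le n}c_{\sigma_{q,l},l}(x_{q,l}).$$
Each involves only its own variable and the preceding $n+1$ variables, and has the required form. Choose the integer $\Omega$ so large that $\sigma_{q,l}\ne\sigma_{q,1}$ forces $|E_{q,l}|\ge1$. Choose $Y\ge1$ to exceed $20\,|\sum_{l\le n}(c_{\sigma_{q,l},l}(x_{q,l})-y_{q,l}^2)|$ for all admissible values.

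An admissible $y$ defines a run with $\sigma_q=\sigma_{q,1}$. Put $\epsilon_q=\sum_l|E_{q,l}|$. There is a computable $C$ such that
$$\sum_ly_{q,l}^2\ge Y^2+c_{\sigma_q}(x_q)-C\epsilon_q,\qquad\|x_{q+1}-F_{\sigma_q}(x_q)\|_\infty\le C(\epsilon_q+\epsilon_{q+1}).$$
Indeed, if the $\epsilon$'s involved are below one, the modes within each group agree and the inequalities hold with $C=1$. Otherwise they follow from boundedness. Lemma 5(a) with $\Lambda'=C(1+2\Lambda)$ now gives (a), where $\theta=r^2/(n+1)$ and $J_0=J_1+\theta Y^2$.

For an exact run, set $y_{q,l}=3\sigma_q+x_{q,l}/20$ and let $y_{q,n+1}$ be the positive root of $E_{q,n+1}=0$. This root is within $1/20$ of $Y$, because $|\sqrt{Y^2+d}-Y|\le|d|/Y$. The sequence $y$ is thus exact, and Lemma 5(b) gives (b). ∎

## IV. Undecidability of Optimal Monitoring

An instance of Post's correspondence problem is a finite list of pairs $(\mathsf a_j,\mathsf b_j)$ of nonempty words over $\{1,2\}$. For a sequence $\omega$ of indices, let $\mathsf a_\omega$ and $\mathsf b_\omega$ be the corresponding concatenations. A *solution* is a nonempty $\omega$ with $\mathsf a_\omega=\mathsf b_\omega$. Post [14] proved that no algorithm decides whether a solution exists. This is the only external result that we use.

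**Theorem 2.** *Consider rational instances with one agent and fourteen targets of period $40$ that satisfy Assumption 1.*

*(i) No algorithm decides whether a given control is optimal, even if its trajectory is rational, piecewise linear and of period $40$.*

*(ii) No algorithm decides whether an optimal periodic control exists, even if $J^*$ is rational, is supplied, and is known to be attained. In particular, some instances have no optimal periodic control.*

*(iii) No algorithm, given an instance that has an optimal periodic control, returns an upper bound on the smallest period of such a control. In particular, none returns an optimal periodic control together with its period.*

*Proof.* For a word $\mathsf w=\mathsf w_1\cdots\mathsf w_k$, let $[\mathsf w]=\sum_i\mathsf w_i3^{i-k-1}\in[0,1)$. This encoding is injective, and $[\mathsf{wa}]=[\mathsf a]+3^{-|\mathsf a|}[\mathsf w]$. Let $\gamma$ be the smallest of the numbers $3^{-|\mathsf a_j|}$ and $3^{-|\mathsf b_j|}$, and put
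$$x(\omega)=\big([\mathsf a_\omega]-[\mathsf b_\omega],\ [\mathsf b_\omega],\ \gamma^{|\omega|}\big)\in[-1,1]^3 .$$
Then $x(\omega j)=F_j(x(\omega))$, where $x'=F_j(x)$ is the triangular map determined by
$$x_1'+x_2'=[\mathsf a_j]+3^{-|\mathsf a_j|}(x_1+x_2),\qquad x_2'=[\mathsf b_j]+3^{-|\mathsf b_j|}x_2,\qquad x_3'=\gamma x_3 .$$

*Parts (i) and (iii).* Apply Thm 1 with $n=3$, $\Lambda=32$ and the following modes:

- mode $0$, the identity, with cost zero;
- *append $j$*, the map $F_j$, with cost zero;
- *restart $j$*, the constant map $x(j)$, with cost $c(x)=x_1^2-x_3^2$.

If $\omega$ is a solution, then $c(x(\omega))=-\gamma^{2|\omega|}$. For any other nonempty $\omega$, the first coordinate of $x(\omega)$ is a nonzero integer multiple of $\gamma^{|\omega|}$, so $c(x(\omega))\ge0$. Let $\Gamma=\gamma^{2t}/t$, where $t$ is the length of a shortest solution, and let $\Gamma=0$ if there is none.

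Consider consecutive restarts at steps $q_0<q_1$ of an arbitrary run. Let $\omega$ be the index sequence spelled by the modes at steps $q_0,\dots,q_1-1$. All maps are nonexpansive in the norm $\max\{|x_1+x_2|,|x_2|,|x_3|\}$, which is within a factor two of $\|\cdot\|_\infty$. Hence $\|x_{q_1}-x(\omega)\|_\infty$ is at most four times the sum of the transition errors over these steps. Since $c$ is $8$-Lipschitz on $[-2,2]^3$,
$$c(x_{q_1})+32\sum_{q=q_0}^{q_1-1}\|x_{q+1}-F_{\sigma_q}(x_q)\|_\infty\ \ge\ c(x(\omega))\ \ge\ -\Gamma(q_1-q_0).\tag{11}$$
Every run therefore has $V_\Lambda\ge-\Gamma$. Equality is attained by a periodic exact run: repeat a shortest solution if there is one, and take $\sigma_q\equiv0$, $x_q\equiv0$ otherwise. So $J^*=J_0-\theta\Gamma$, and an optimal periodic control always exists.

The run $\sigma_q\equiv0$, $x_q\equiv0$ corresponds to the repeated group $(0,0,0,Y)$. Its trajectory is computable, rational, piecewise linear and of period $40$, and its cost is $J_0$. It is optimal exactly when there is no solution. This proves (i).

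Suppose that there is a solution and that an optimal control has period $P$. Its run has $V_\Lambda<0$ and eventually has period $P/8$. By (11), infinitely many of its segments between restarts spell solutions, so some solution has length at most $P/8$. A computable bound on $P$ would thus decide Post's problem by finite search. This proves (iii).

*Part (ii).* Remove mode $0$ and keep the action on $x_1,x_2$. A restart now sets $x_3'=0$ and costs $x_1^2$. Each append mode comes in two versions, which multiply $x_3+3$ by $3/2$ and by $3/4$, respectively. Apply Thm 1 with $\Lambda=1$. All stage costs are nonnegative, so $J^*\ge J_0$.

Multiplication by $3/2$ on $[2,\frac83)$ and by $3/4$ on $[\frac83,4)$ is a bijection of $[2,4)$. Append the first pair forever, with $(x_1,x_2)$ at its fixed point and $x_3+3$ following an orbit of this bijection. This is an exact run of cost zero. Hence $J^*=J_0$, and this value is attained. If there is a solution, repeating it with the same rule for the multipliers gives a periodic exact run of cost zero, and thus an optimal periodic control.

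Conversely, an optimal periodic control gives an eventually periodic run with $V_\Lambda=0$. In its periodic part, all stage costs and transition errors vanish. This part contains a restart, because $x_3+3\ge1$ and no nonempty product of the factors $3/2$ and $3/4$ equals one. The index sequence between two consecutive restarts ends with $x_1=0$, and is therefore a solution. ∎

**Remark 1.** The optimal controls constructed above alternate between moving at full speed and tracking one target, which is the form identified in [1]. Part (iii) shows that the finite-horizon bound on the number of parameters has no computable counterpart for the length of an optimal periodic pattern.

## V. Suboptimality of Periodic Controls

Thm 2 leaves open whether periodic controls always come arbitrarily close to $J^*$. We now show that they do not. The idea is to choose the loads so that frequent switching is sustainable only with an aperiodic division of service. A single long absence then creates uncertainty that can never be removed.

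**Theorem 3.** *For every $\epsilon>0$ there is an instance with one agent, two targets, real data and $R(0)=0$ that satisfies Assumption 1 and has $J^*\le\frac12+\epsilon$, while every periodic control has $J(u)\ge1-\epsilon$.*

*Proof.* Choose a small $\alpha>0$, and then $r$ much smaller than $v\alpha^2$. In this proof, the constants in $O(\alpha)$ are absolute. Let
$$\mathcal F=2\mathbb Z\cup(2\mathbb Z+1-\alpha)\cup(2\mathbb Z+1+\alpha),\qquad h(t)=v\operatorname{dist}(t,\mathcal F)^2 .$$
Set $\vartheta_2=-\vartheta_1=2r+h$, $B_1=B_2=1$ and $s(0)=0$. We call $1-p_1-p_2\ge0$ the *loss rate*.

*Loss near a zero.* If $s(t_0)=0$, the loss rate is at least
$$l_{t_0}(t)=\min\{1,(2r+h(t)-|t-t_0|)_+/r\}.$$
We have $\int l_{t_0}=\frac1r\int_r^{2r}U(c)\,dc$, where $U(c)$ is the length of the interval $(t_-,t_+)=\{t:|t-t_0|-h(t)<c\}$.

Suppose that $t_0$ is within $\alpha/4$ of $f\in\mathcal F$. Then this interval lies in $[f-\alpha,f+\alpha]$, where $h(t)=v(t-f)^2$. Thus
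$$U=2c+h(t_-)+h(t_+)\ \ge\ 2c+vU^2/2,$$
with equality exactly when $t_0=f$. Since $U-vU^2/2$ increases on $[0,2\alpha]$, the integral $\int l_{t_0}$ is uniquely minimized at $t_0=f$. Its minimum $\lambda\le5r$ does not depend on $f$.

If instead $\operatorname{dist}(t_0,\mathcal F)>\alpha/4$, then $l_{t_0}=1$ within distance $v\alpha^2/32\ge4\lambda$ of $t_0$.

Choose $\bar\omega\in(-1,1)$ such that $A_1=(1-\lambda+\bar\omega\alpha)/2$ lies outside the countable set $\mathbb Q+\mathbb Q\alpha+\mathbb Q\lambda$. Put $A_2=1-\lambda-A_1$.

*An aperiodic control.* Choose signs $\omega_j=\pm1$ greedily, so that all partial sums of $\omega_j-\bar\omega$ lie in $[-2,2]$. The agent passes through the origin at full speed at the times $2j$, toward target 1, and $2j+1+\omega_j\alpha$, toward target 2. In between, it tracks the target it has reached. On $[2j,2j+2]$ the targets receive the services $1\pm\omega_j\alpha-\lambda$. Hence, uniformly in $t$,
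$$\int_0^t(A_i-p_i)=\tfrac12(-1)^i\operatorname{dist}(t,2\mathbb Z)+O(\alpha).$$
The uncertainty $R_i$ is this integral minus its running minimum. Thus $R_1+R_2=\frac12+O(\alpha)$ for $t\ge1$.

*Long absences.* For an arbitrary control, divide time into cells $[k-\frac12,k+\frac12]$. Call a cell *empty* if $s$ has no zero in it, *costly* if it has a zero farther than $\alpha/4$ from $\mathcal F$, and *normal* otherwise. The *excess* of a cell is its total loss minus $\lambda$. In the three cases it is at least $-\lambda$, $3\lambda$ and $0$, respectively. The derivative of $R_1+R_2$ is at least the loss rate minus $\lambda$.

A *lapse* is an empty cell $k\ge2$ without a costly neighbor. After a lapse, one target has not been sensed throughout $(k-1+2\alpha,k+1-2\alpha)$. Thus $R_1+R_2\ge1-O(\alpha)$ at the time $k+1-2\alpha$.

In a stretch of cells with no interior lapse, each interior empty cell can be charged to a costly neighbor. The total excess of the stretch is then at least
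$$\lambda\cdot\#\{\text{costly cells}\}-2\lambda .\tag{12}$$
Apply this from the most recent of the times $k+1-2\alpha$ that follow a lapse, allowing $\lambda$ for each of two partial cells. It follows that, once a lapse has occurred, $R_1+R_2\ge1-O(\alpha)-4\lambda$ from then on. Any control with a lapse thus has $J(u)\ge1-O(\alpha)$.

*Periodic controls.* Suppose that a periodic control has finite cost and no lapse. The mean of $p_i$ over a period is at least $A_i$, so the mean excess is at most zero. By (12), the periodic part has no costly cell, and hence no empty cell. Each of its cells therefore has loss exactly $\lambda$. Consequently the mean of $p_i$ equals $A_i$, and each cell has a single zero $f\in\mathcal F$ and loss rate $l_f$.

Between consecutive zeros $f<f'$, only one target is sensed. Since $l_f$ is symmetric about $f$, that target receives the service $f'-f-\lambda$. The mean of $p_1$ thus lies in $\mathbb Q+\mathbb Q\alpha+\mathbb Q\lambda$, contrary to the choice of $A_1$. Every periodic control therefore has a lapse or infinite cost, and taking $\alpha$ small completes the proof. ∎

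## VI. Conclusion and Future Work

We showed that the finite-dimensional reduction of [1] has no algorithmic counterpart for optimal periodic patterns over an infinite horizon. With one agent and fourteen arbitrarily slow targets, neither the optimality of a periodic control nor the existence of an optimal one is decidable, and optimal periods have no computable bound. With two critically loaded targets, the restriction to periodic controls can lose a factor arbitrarily close to two.

Both constructions use finely tuned data, and the cost differences in Thm 2 can be extremely small. Our results therefore do not exclude algorithms that approximate $J^*$, or periodic optimality for generic data. These two questions remain to be settled, as do the smallest number of targets needed for undecidability and the case of static targets.
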